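# THE WORST-CASE COMPLEXITY OF AN ACTIVE SET METHOD WITH MEMORY FOR STRICTLY CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active set SQP-filter method of Su, Yuan and An omits constraints from its subproblem and shortens the step when an omitted constraint is reached. We ask how long a constraint must be kept after its last use for the number of iterations to be polynomial. We consider strictly convex quadratic programs with $m$ constraints, use the exact Hessian, and count a positive multiplier as a use. If constraints are kept for $\ell\le m$ iterations, the worst-case number of iterations is $2^{\Theta(m-\ell+\log m)}$. It is therefore polynomial in $m$ if and only if $\ell=m-O(\log m)$. The lower bound uses very large coefficients. With data of polynomial bit length, the worst case is still exponential for $\ell\le(1-\eta)m$ and any fixed $\eta>0$.

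*2020 Mathematics Subject Classification.* 90C20, 90C55, 90C60.

*Key words and phrases.* Quadratic programming, active set, ratio test, constraint dropping, worst-case complexity.

## 1. Introduction

We study the problem

$$
(QP)\qquad \min\ f(x)\quad\text{s.t.}\quad c_i(x)\ge0,\ \ i\in I_0=\{1,\dots,m\},
$$

where $x\in R^n$, $f$ is a strictly convex quadratic function, the $c_i$ are affine, and the feasible set is nonempty.

Su, Yuan and An [13] combined the subproblem of Liu [10] with a filter. At a primal-dual point $z=(x,\lambda)$, their method imposes only the constraints in

$$
I(z,\epsilon)=\{i:\ c_i(x)\le\lambda^{(i)}+\epsilon\}.\tag{1}
$$

A ratio test then shortens the step so that the omitted constraints stay satisfied. This makes the subproblems small, but the same constraint may be dropped and met again many times.

A natural remedy is to keep a constraint for $\ell$ iterations after its last use. If nothing is ever dropped, $m+1$ iterations solve $(QP)$. How much memory is needed for a polynomial bound?

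For $\ell=1$, exponential behaviour is to be expected from linear programming. Following Klee and Minty [9], long paths were found for the parametric method [12], the steepest edge rule [7, 2] and the gravitational method [11]. Bach et al. [1] obtained a lower bound for the active set method under every pivot rule when a convex function is *maximized*. Lower bounds are also known for pivot rules that use the history of the run, such as Zadeh's rule [4]. There the history selects a pivot. Here it enlarges the subproblem, so that a remembered constraint cannot block the step at all. We know of no earlier analysis of how the worst case depends on $\ell$.

Let $N(m,\ell)$ be the worst-case number of iterations of the algorithm in Section 3, which counts both membership in (1) and a positive multiplier as a use. Our main result is that, for $1\le\ell\le m$,

$$
\max\Big\{m+1,\ \frac{2^{(m-\ell)/2}}{(10\ell)^{50}}\Big\}\ \le\ N(m,\ell)\ \le\ (\ell+1)\,2^{m-\ell}.\tag{2}
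$$

For instance, let $\ell=m-\lceil\log_2^2m\rceil$. Every subproblem after the first $\ell$ then omits at most $\lceil\log_2^2m\rceil$ constraints, and yet the worst case is superpolynomial. The lower bound also holds when only (1) is counted as a use. We do not determine the exact base of the exponential.

Section 2 gives the combinatorial construction behind the lower bound. Section 3 states the algorithm, and Section 4 proves (2). Section 5 gives examples with data of polynomial size, and shows that the upper bound fails if positive multipliers are not counted.

## 2. The notion of a circuit

A circuit will prescribe the solutions of the successive subproblems. A *circuit with $i$ gates* is a finite list of points of $R^i$, called *states*. The circuit with no gates has one state, and gates are added one at a time as described below.

A *face* is the set of states at which some affine function, nonnegative at all states, vanishes. The empty set and the whole list are faces. A *signal* on a face $F$ is the restriction of an affine function to $F$. The zero set of a nonnegative signal on $F$ is again a face, as one sees by adding a large multiple of the function defining $F$.

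Let $F$ be a face and $\phi$ a positive signal on it. The *gate* $(F,\phi)$ is added in two steps.

1. Append to every state a coordinate equal to $\phi$ on $F$ and to $0$ elsewhere. The gate is *on* at the states of $F$ and *off* at the others.
2. In front of every maximal run of consecutive states of $F$, insert a copy of the first state of the run, with the new coordinate changed to $0$. The gate is *waiting* at this copy. Earlier gates have the same status at the copy as at the original.

A state, its copies, their copies and so on are its *descendants*. They are consecutive in the list and share its original coordinates. Hence the descendants of a face form a face, and signals pass to descendants.

A *rest* of a gate is a maximal run of off states that follows an on state and precedes a waiting state. Gates are numbered in the order of their addition.

**Lemma 2.1.** *Number the states $0,\dots,N-1$. No gate is on at state $0$, and $N-1$ is the only state at which no gate is waiting. For $k<N-1$, let $b_k$ be the largest gate waiting at $k$. Then at state $k+1$ the gate $b_k$ is on, the other gates waiting at $k$ are still waiting, and every other gate that is on was already on at $k$.*

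*Proof.* Use induction on the number of gates. At an inserted copy the new gate is the largest waiting gate, and the next transition only turns it on. At every other state the new gate is not waiting. In the transition from such a state, the old gates change as before, and the new gate is on afterwards only if a run of $F$ continues. □

**Lemma 2.2.** *Let a face $F$ be partitioned into faces, called slots, none of which contains two consecutive states. Let $\Phi_0,\Phi_1:F\to R^5$ have components that are signals on each slot, and let $R\ge13$ be an integer. One can add $R$ gates per slot so that:*

(a) *each new gate is off exactly outside the descendants of its slot;*

(b) *$R$ states are inserted for each $v\in F$;*

(c) *each $v\in F$ has two descendants $v0$ and $v1$, in this order, such that the set $F'$ of all these children is a face and the components of $ve\mapsto\Phi_e(v)$ are signals on $F'$.*

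*Proof.* For each slot, add $R$ gates whose face is the set of descendants of that slot. The descendants of each $v$ in the slot form a maximal run of this face. Thus each gate inserts one state for $v$, and along the descendants of $v$ the gates turn on one at a time. This gives (a) and (b).

Label the last thirteen gates to turn on by $1,\dots,13$, in that order. Take $C$ large enough to make the following values of $\phi$ positive. Gates $1,\dots,5$ receive the components of $\Phi_0+C$. Gates $8,\dots,12$ receive those of $\Phi_1-\Phi_0+C$. All other gates receive $1$.

Let $v0$ and $v1$ be the descendants of $v$ at which gates $6$ and $13$, respectively, have just turned on. Let $g_p$ be the sum, over the slots, of the coordinates labelled $p$. On the whole list, $g_6-g_7+g_{13}$ is the indicator of $F'$, so $F'$ is a face. On $F'$, the $p$-th component of $\Phi_e(v)$ equals $g_p-C+g_{p+7}-Cg_{13}$. □

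The next lemma is the main construction. It slows down a binary counter with a reusable device, an idea that occurs in Friedmann's deceleration lane [6]. The difficulty here is economy: the device must supply $\ell$ states per count with only $\ell+O(\log\ell)$ gates, and each of its own gates must also rest for $\ell$ states.

**Lemma 2.3.** *For integers $\ell\ge1$ and $r\ge0$, there is a circuit with at least $2^r$ states and at most*

$$
\ell+2r+97\log_2\ell+308
$$

*gates in which every rest has at least $\ell$ states.*

*Proof.* Put $\ell^*=\max\{\ell,13\}$, and let $h$ be the largest integer with $13\sum_{a=0}^{h-1}(2^a-1)\le\ell^*$. Then $2\le h\le2+\log_2\ell$. The remainder is less than $13(2^h-1)\le39(2^{h-1}-1)$. The greedy method writes it with at most $38$ terms $2^{h-1}-1$ and at most two terms $2^a-1$ for each $1\le a\le h-2$. So there are integers $R_a\ge13$ with

$$
\sum_{a=0}^{h-1}R_a(2^a-1)=\ell^*,\qquad \sum_{a=0}^{h-1}R_a\le15h+34.\tag{3}
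$$

*Stage 1: the counter.* Suppose the states are numbered $0,\dots,2^i-1$ and their binary digits are signals. Add one gate for the even states and one for the odd states, both with $\phi=1$. Every state is replaced by two, and the sum of the two new coordinates is the new lowest digit.

Thus $2r$ gates give states $j=0,\dots,2^r-1$ whose digits $j_0,j_1,\dots$ are signals. Call the descendants of state $j$ the *turn* $j$. Every rest of these gates contains a whole turn.

*Stage 2: residues.* Put $o_a=j\bmod2^a$. Suppose $G$ is a face with one state in each turn, on which $o_a,o_a^2,o_a^3,o_a^4$ are signals. For $a=0$ the whole list is such a face. Divide $G$ into at most four slots according to $(j_0,j_a)$. On each slot $o_{a+1}=o_a+2^aj_a$, with $j_a$ constant. Hence Lemma 2.2 applies with $R=13$ and

$$
\Phi_e=(o_{a+1},o_{a+1}^2,o_{a+1}^3,o_{a+1}^4,e).
$$

Take the children with $e=1$ as the new $G$.

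After $h$ repetitions, using at most $52h$ gates, we have a face $F^0$ with one state per turn, on which $o_a^p$ is a signal for all $a\le h$ and $p\le4$. The parity of $j$ is constant on each slot, so every rest of these gates again contains a whole turn.

*Stage 3: the delay.* For $a=0,\dots,h$ we construct a face $F^a$ with states $(j,t)$, $0\le t<2^a$, occurring in the order of the index $2^aj+t$. The indicator $[t=0]$ and the powers $u,u^2,u^3,u^4$ will be signals on $F^a$, where $u$ is an integer-valued function satisfying

$$
u\equiv t-j\pmod{2^a},\qquad 0\le u<2^{a+1}.\tag{4}
$$

For $a=0$ take $u=0$.

Given $F^a$ with $a<h$, divide it into $2^a+2$ slots, some possibly empty. Two *special* slots consist of the states $(j,0)$ with $j$ even and with $j$ odd. For $0\le b<2^a$, slot $b$ consists of the states with $t\ne0$ and $t-j\equiv b\pmod{2^a}$. It is a face, being the zero set of the nonnegative signal

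$$
[t=0]+(u-b)^2(u-b-2^a)^2 .
$$

Two states $(j,t)$ and $(j',t')$ of one slot lie in different turns, say $j'>j$. If $j'=j+1$, the slot is not special and $t'=t+1$. Both in this case and when $j'\ge j+2$, we get

$$
(2^aj'+t')-(2^aj+t)\ge2^a+1.\tag{5}
$$

Name the children of $(j,t)$ as $(j,2t+e)$, $e=0,1$, and put

$$
u'=\begin{cases}2b+e+o_{a+1}&\text{on slot } b,\\ 2^{a+1}+e-o_{a+1}&\text{on the special slots.}\end{cases}
$$

Then $u'\equiv(2t+e)-j\pmod{2^{a+1}}$ and $0\le u'<2^{a+2}$. For a fixed slot and fixed $e$, the first four powers of $u'$ are signals by Stage 2, and $[2t+e=0]$ is constant. Lemma 2.2 with $R=R_a$ therefore produces $F^{a+1}$.

*The rests.* Suppose that, for every $a'<h$, a run of the final list contains all descendants of at least $2^{a'}-1$ states of $F^{a'}$. Counting the states inserted at each level, Lemma 2.2(b) and (3) show that the run has at least $\ell^*$ states. This applies to a whole turn, and so to the rests from Stages 1 and 2.

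A rest of a gate added at level $a$ of Stage 3 lies between two successive states of its slot. By (5), at least $2^a$ states of $F^a$ lie strictly between them. For $a'\ge a$, these give at least $2^{a'}$ states of $F^{a'}$. For $a'<a$, the ancestors of the two states in $F^{a'}$ have indices differing by at least $2^{a'}$, so at least $2^{a'}-1$ states of $F^{a'}$ lie strictly between the ancestors. Thus this rest also has at least $\ell^*\ge\ell$ states.

Finally, by (3), the number of gates is at most

$$
2r+52h+\sum_{a=0}^{h-1}R_a(2^a+2)\le2r+\ell^*+97h+102\le\ell+2r+97\log_2\ell+308 .\qquad\square
$$

## 3. An active set algorithm with memory

For $W\subset I_0$, let $y(W)$ be the unique minimizer of $f$ subject to $c_i\ge0$, $i\in W$. With the exact Hessian, the SQP subproblem at $x$ with constraint set $W$ has the solution $y(W)-x$.

**Algorithm A($\ell$)**

*Step 0:* Choose a feasible $x_0$ and $\epsilon_0\ge0$. Set $\lambda_0=0$ and $k=0$.

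*Step 1:* With $z_k=(x_k,\lambda_k)$, put

$$
J_k=I(z_k,\epsilon_k)\cup\{i:\lambda_k^{(i)}>0\},\qquad W_k=\bigcup_{j=\max\{0,k-\ell+1\}}^{k}J_j.\tag{6}
$$

*Step 2:* Compute $y_k=y(W_k)$ and a corresponding multiplier $\lambda_{k+1}$, equal to zero outside $W_k$.

*Step 3:* Let $\delta_k$ be the largest $\delta\in[0,1]$ for which $x_k+\delta(y_k-x_k)$ satisfies the constraints outside $W_k$. Set $x_{k+1}=x_k+\delta_k(y_k-x_k)$.

*Step 4:* If $\delta_k=1$, stop. Otherwise set $\epsilon_{k+1}=\epsilon_k/2$, increase $k$ by one and return to Step 1.

All iterates are feasible. If $\delta_k=1$, then $y_k$ is feasible and solves a relaxation, so it solves $(QP)$.

We call the variant with $J_k=I(z_k,\epsilon_k)$ the *plain* algorithm. A feasible point always passes the filter test of [13]. Hence, apart from the stopping test, the plain algorithm with $\ell=1$ is Algorithm A of [13] applied to $(QP)$ with the exact Hessian and a feasible start.

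## 4. The worst-case complexity

We count one iteration for each subproblem. Throughout, $1\le\ell\le m$, and $N(m,\ell)$ is the supremum of the number of iterations of Algorithm A($\ell$). The supremum is over all dimensions $n$, all problems $(QP)$ with $m$ constraints, and all choices in the algorithm.

The upper bound uses the skew form of Bollobás's theorem.

**Lemma 4.1.** ([5, 8]) *Let $P_1,\dots,P_q$ be sets of size at most $a$, and $Q_1,\dots,Q_q$ sets of size at most $b$. If $P_i\cap Q_i=\emptyset$ for all $i$ and $P_j\cap Q_i\ne\emptyset$ for all $i<j$, then $q\le\binom{a+b}{a}$.*

**Theorem 4.2.** $N(m,\ell)\le(\ell+1)2^{m-\ell}$.

*Proof.* Put $s=m-\ell$ and

$$
A_k=\{i:\lambda_{k+1}^{(i)}>0\},\qquad V_k=\{i:c_i(y_k)<0\}.
$$

Then $A_k\subset W_k$, $V_k\cap W_k=\emptyset$ and $y_k=y(A_k)$. If $\delta_k<1$, choose $b_k\in V_k$ with $c_{b_k}(x_{k+1})=0$. By (6),

$$
A_k\cup\{b_k\}\subset W_j\qquad\text{for }k<j\le k+\ell.\tag{7}
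$$

In particular, $y_{k+1}$ satisfies the constraints in $A_k$ and differs from $y_k$. So $f(y_k)$ increases strictly, and the number $N$ of iterations is finite. As in Clarkson's argument [3],

$$
A_j\cap V_k\ne\emptyset\qquad\text{for }k<j,\tag{8}
$$

since otherwise $y_k$ would satisfy $A_j$ and have a smaller value than $y(A_j)$.

If $k+\ell\le N-1$, then (7) shows that the sets

$$
A_k,\ \{b_k\},\ \dots,\ \{b_{k+\ell-1}\},\ V_{k+\ell}
$$

are pairwise disjoint. Hence $|A_k|+|V_{k+\ell}|\le s$.

Consider the $q=\lfloor N/(\ell+1)\rfloor$ pairs $(A_k,V_{k+\ell})$ with $k=0,\ell+1,2(\ell+1),\dots$. By (8) and Lemma 4.1, at most $\binom sa$ of them have $|A_k|=a$. So $q\le2^s$, which proves the theorem when $\ell+1$ divides $N$. Otherwise all these sets $V_{k+\ell}$ are nonempty, so $a=s$ does not occur. Then $q\le2^s-1$ and $N<(\ell+1)2^s$. □

For the lower bound, we show that the ratio test can be made to follow any circuit with long rests.

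**Lemma 4.3.** *Suppose a circuit has $m$ gates and $N$ states, and every rest has at least $\ell$ states. For every $\epsilon_0\ge0$ there are a problem $(QP)$ with $n=m$ and a strictly feasible $x_0$ for which Algorithm A($\ell$) and the plain algorithm both take $N$ iterations.*

*Proof.* Let $w^0,\dots,w^{N-1}$ be the states. Let $A_k$ be the set of gates that are on at $w^k$, and take $b_k$ from Lemma 2.1.

*The problem.* Extend the signal of gate $i$ to an affine function $\phi_i$ of $w_1,\dots,w_{i-1}$. Choose an affine function $\mu_i$ of the same variables that is zero on the face of the gate and at least $1$ at the other states. Let $C_0\ge1$ bound every $|\phi_i|$ and $\mu_i$ at the states, and every $1/\phi_i$ on its face. Put

$$
C=4C_0,\qquad K_{m+1}=1,\qquad K_i=4C^2(2C^2K_{i+1})^N\quad(i=m,\dots,1).
$$

For a small $\omega>0$, define

$$
f(w)=\frac12\sum_{i=1}^m\omega^iw_i^2,\qquad c_i(w)=w_i-\phi_i(w)+K_i\mu_i(w).
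$$

The constraint matrix is unit triangular, so there is a point $x_0$ with $c_i(x_0)=K_i$ for all $i$.

Let $y_k$ minimize $f$ subject to $c_i=0$, $i\in A_k$. Write its multipliers as $\omega^i\nu_i$, with $\nu_i=0$ outside $A_k$. The optimality system is

$$
w_i=\nu_i+\sum_{j>i}\omega^{j-i}\nu_j\frac{\partial c_j}{\partial w_i}\quad(1\le i\le m),\qquad c_i(w)=0\quad(i\in A_k).
$$

At $\omega=0$ this linear system has the unique solution $w=\nu=w^k$. So for small $\omega$, and for all $k$, the multipliers on $A_k$ are positive and

$$
\begin{cases}c_i(y_k)=0&\text{if $i$ is on at $k$},\\ -C\le c_i(y_k)\le-1/C&\text{if $i$ is waiting at $k$},\\ K_i/C\le c_i(y_k)\le CK_i&\text{if $i$ is off at $k$}.\end{cases}\tag{9}
$$

Set $y_{-1}=x_0$ and regard every gate as off at $-1$. Then (9) also holds for $k=-1$.

*The path.* Put $\rho_{-1}=1$ and define successively

$$
\tau_k=\sum_{j=-1}^{k-1}\rho_j,\qquad x_k=\frac1{\tau_k}\sum_{j=-1}^{k-1}\rho_jy_j,\qquad \rho_k=\tau_k\frac{c_{b_k}(x_k)}{|c_{b_k}(y_k)|}.
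$$

We prove by induction on $k=0,\dots,N-2$ that

(i) $\tau_k\le\rho_k\le C^2K_{b_k}\tau_k$;

(ii) $x_{k+1}$ is feasible, and its tight constraints are exactly $A_k\cup\{b_k\}$.

The upper bound in (i) follows from (9), because $c_i(x_k)\le CK_i$.

Let $i$ be waiting at $k$, and let its current run of waiting states begin at $k_0$. It was off at $k_0-1$, and $\rho_{k_0-1}\ge\tau_{k_0}/2$. Since the earlier points are feasible, $c_i(x_{k_0})\ge K_i/(2C)$.

Put $k'=k$ if $i=b_k$, and $k'=k+1$ otherwise. For $k_0\le j<k'$, Lemma 2.1 gives $b_j>i$, so $\tau_{j+1}\le2C^2K_{i+1}\tau_j$. Therefore

$$
c_i(x_{k'})\ge\frac{\tau_{k_0}}{\tau_{k'}}\cdot\frac{K_i}{2C}-C\ge C.\tag{10}
$$

Apply (10) first to $i=b_k$, which gives $\rho_k\ge\tau_k$. Applied next to the other waiting gates, it shows that their constraints are positive at $x_{k+1}$. The constraints of the off gates are positive there by (9). The constraint $b_k$ vanishes by the choice of $\rho_k$. A constraint in $A_k$ vanishes at $y_k$, and it vanishes at $x_k$ by Lemma 2.1 and the induction hypothesis. This proves (i) and (ii).

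*The algorithm follows the path.* Multiply the constraints by a constant so large that every positive value $c_i(x_k)$ exceeds $\epsilon_0$. This changes neither the subproblem solutions, nor the supports of their multipliers, nor the ratio test.

Suppose the algorithm has produced $x_0,\dots,x_k$ from $y_0,\dots,y_{k-1}$. The multipliers are unique, so in both variants $J_0=\emptyset$ and $J_{j+1}=A_j\cup\{b_j\}$ for $j<k$. Hence $A_k\subset W_k$, and every gate in $W_k$ is on at one of the states $k-\ell,\dots,k$. As rests have at least $\ell$ states, no such gate is waiting at $k$. By (9), $y_k$ satisfies $W_k$, and its positive multipliers give $y(W_k)=y_k$.

For $k<N-1$, the point $x_{k+1}$ lies strictly between $x_k$ and $y_k$. It is feasible, and $c_{b_k}$ changes sign there, so the ratio test selects it. Finally, $y_{N-1}$ is feasible by Lemma 2.1 and (9), and the algorithm stops. □

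**Theorem 4.4.** *The bounds (2) hold for all $1\le\ell\le m$. The lower bound holds with $n=m$ and any prescribed $\epsilon_0\ge0$, and it also holds for the plain algorithm.*

*Proof.* The upper bound is Theorem 4.2. Adding $m$ gates, each on the whole list, gives a circuit with $m+1$ states and no rests. By Lemma 4.3, this gives the lower bound $m+1$.

Next put

$$
r=\big\lfloor(m-\ell-97\log_2\ell-308)/2\big\rfloor,\qquad\text{so that}\qquad 2^r\ge\frac{2^{(m-\ell)/2}}{(10\ell)^{50}}.
$$

If $r<0$, nothing remains to prove. Otherwise take the circuit of Lemma 2.3, add gates with empty faces until there are $m$, and apply Lemma 4.3. □

**Corollary 4.5.** *Uniformly for $m\ge2$ and $1\le\ell\le m$,*

$$
\log N(m,\ell)=\Theta(m-\ell+\log m).
$$

*In particular, $N(m,\ell(m))$ is bounded by a polynomial in $m$ if and only if $m-\ell(m)=O(\log m)$.*

*Proof.* Write $N=N(m,\ell)$. Since $10\ell\le(m+1)^4\le N^4$, the lower bound in (2) gives $N^{201}\ge2^{(m-\ell)/2}$. Combine this with $m+1\le N\le(m+1)2^{m-\ell}$. □

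## 5. Some examples

The constants $K_i$ in Lemma 4.3 have at least as many binary digits as the run has iterations. We now give a weaker bound with small data. The construction uses repeated folding by absolute values, as in [14]. It also uses a metric dominated by one coordinate, in the spirit of Black's passage from parametric paths to steepest edge paths [2].

**Theorem 5.1.** *Fix $\epsilon_0\ge0$. For $1\le\ell<m$ there are a problem $(QP)$ and a feasible start, with rational data of bit length polynomial in $m$, for which Algorithm A($\ell$) and the plain algorithm take at least*

$$
2^{(m-\ell)^2/(16m)-2}
$$

*iterations.*

*Proof.* Put $s=m-\ell$ and

$$
L=\lceil2m/s\rceil+1,\qquad P=\lceil\ell/(L-1)\rceil,\qquad r=\lfloor(m-LP)/(2L)\rfloor .
$$

Then $L\le4m/s$ and $LP\le\ell+s/2+L$, so $r>s^2/(16m)-3/2$. If $r\le0$ the claim is trivial, so assume $r\ge1$.

*The constraints.* The variables are $\theta$, $p_{a,i}$ and $q_a$, where $0\le a<L$ and $1\le i\le r$. Use the abbreviations

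$$
p_{a,0}=\theta-a,\qquad p_{L,r}=L-p_{0,r},\qquad v_a=p_{a,r}-p_{a+1,r}.
$$

Divide $[-1,1]$ into $P$ equal intervals. Let $\psi_b$ be the affine function that agrees with $v^2$ at the ends of the $b$-th interval. Impose

$$
p_{a,i}\ge\pm(p_{a,i-1}-2^{r-i}L),\qquad q_a\ge\psi_b(v_a)\quad(1\le b\le P).
$$

These are $L(2r+P)\le m$ constraints. The remaining ones are taken to be $1\ge0$.

For $L\le\theta\le2^rL$, let $\xi(\theta)$ be the point obtained by giving each variable in turn its least allowed value. On this path, $p_{a,i}$ is the distance from $\theta-a$ to the odd multiples of $2^{r-i}L$. Consequently $v_a$ moves linearly from $\pm1$ to $\mp1$ on each of the intervals $[a,a+1]+L\mathbb Z$, and is constant between them.

The path is thus polygonal, with $T=LP(2^r-1)$ edges and nodes at $\theta_k=L+k/P$. Inside edge $k$, exactly one constraint is tight for each variable other than $\theta$. Call this set $A_k$. At every interior node a further constraint becomes tight. It is a $p$-constraint if $\theta_k$ is an integer, and a $q$-constraint otherwise.

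We claim that

$$
c_i(\xi(\theta'))=0\ \Longrightarrow\ c_i\circ\xi\ \text{ is nondecreasing on }[\theta',\theta'+L-1]\cap[L,2^rL].\tag{11}
$$

The slack of a constraint for $p_{a,i}$ leaves zero only at a zero of $p_{a,i}$, and then grows over an interval of length $2^{r-i}L\ge L$. The slack of a constraint for $q_a$ is a nonnegative convex function of $v_a$, and $v_a$ is monotone on every interval of length $L-1$. This proves (11).

*The objective.* List the variables other than $\theta$ as $w_1,\dots,w_{n-1}$, taking the $p_{a,i}$ by increasing $i$ and then the $q_a$. Put

$$
f=\frac12(\theta-2^rL-1)^2+\sum_{j=1}^{n-1}\omega^jw_j+\frac{\omega^n}{2}\|w\|^2 .
$$

Let $y_k$ minimize $f$ on the line through edge $k$, and write the multiplier of the tight constraint for $w_j$ as $\omega^j\nu_j$. After dividing the equation for $w_j$ by $\omega^j$, the optimality system is nonsingular at $\omega=0$. There it gives $\theta=2^rL+1$ and $\nu_j=1$. So for small $\omega$, every $y_k$ lies beyond the end of its edge and has positive multipliers.

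By Cramer's rule, these conditions depend on the signs of polynomials in $\omega$ whose integer coefficients have polynomial bit length. The usual bound on nonzero roots allows $\omega=2^{-\mathrm{poly}(m)}$ for all edges at once. The slacks at the nodes are multiples of $P^{-2}$. We multiply the constraints by $P^2(\lceil\epsilon_0\rceil+1)$, so that the positive slacks exceed $\epsilon_0$.

*The run.* Start at $\xi(\theta_0)$, and suppose the algorithm has followed the path to $x_k=\xi(\theta_k)$. In both variants, each $J_j$ with $j\le k$ is the tight set at $x_j$. Thus $A_k\subset W_k$. Since $\ell/P\le L-1$, (11) shows that every constraint in $W_k$ is nondecreasing along edge $k$. It therefore holds at $y_k$, and holds strictly unless it belongs to $A_k$.

Hence $y(W_k)=y_k$, with multipliers supported on $A_k$. For $k+1<T$, the ratio test stops at $\xi(\theta_{k+1})$. There are at least $T\ge2^r$ iterations. □

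The last example shows that Theorem 4.2 needs the positive multipliers in (6). The plain algorithm with $\ell=1$ has no iteration bound in terms of $m$ and $n$.

**Example 5.2.** Index the coordinates of $R^5$ modulo $5$, and let $S$ be the shift $Se_i=e_{i+1}$. For $\kappa>0$, minimize

$$
f(x)=\kappa\Big(\frac12x^T\big(19I+11S^2+11S^{-2}\big)x+\frac{119}{8}\sum_ix^{(i)}\Big)\quad\text{subject to } x\ge0 .
$$

The least eigenvalue of the matrix is $19-22\cos(\pi/5)>0$. Take $\epsilon_0=1/10$ and put

$$
\tau_k=10-2^{1-k},\qquad x_k=\frac{2^{-k}}{\tau_k}S^k\big(1,\tfrac32,\tfrac34,0,0\big)^T,\qquad y_k=S^k\big(-1,-1,0,\tfrac38,0\big)^T .
$$

Direct calculation gives

$$
\nabla f(y_k)=\tfrac{31}{8}\kappa\,S^k(0,0,1,0,1)^T,\qquad \tau_{k+1}x_{k+1}=\tau_kx_k+2^{-k}y_k .
$$

So $y_k=y(\{k+2,k+3,k+4\})$, and the ratio test leads from $x_k$ to $x_{k+1}$.

Since $8\le\tau_k<10$, coordinate $k+2$ of $x_k$ is less than $\epsilon_k$. Coordinate $k$ exceeds $\epsilon_k$ and has multiplier zero. Coordinate $k+1$ exceeds $\epsilon_k+31\kappa/8$ as long as $80\kappa\le2^{-k}$. By induction, $I(z_k,\epsilon_k)=\{k+2,k+3,k+4\}$ for all these $k$. The plain algorithm therefore takes more than $\log_2(1/(80\kappa))$ iterations, which is unbounded as $\kappa\to0$.

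Two questions remain open. One is the exact base in (2), which lies between $\sqrt2$ and $2$. The other is whether the threshold of Corollary 4.5 persists for data of polynomial bit length. For such data, Theorem 5.1 shows only that a polynomial bound requires $m-\ell=O(\sqrt{m\log m})$.
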